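# Sharp Depth Dependence in the Stability of Graph Neural Networks to Relative Perturbations

Claude

*Autonomous unpublished manuscript*

## Abstract

A graph neural network (GNN) uses the same graph in every layer, so an error in the graph enters the computation once per layer. The stability theorem of Gama, Bruna and Ribeiro adds up these errors. Its constant is of order $CL\sqrt N$ for $L$ layers, $N$ nodes and integral Lipschitz constant $C$. We prove that the errors accumulate more slowly. For filters with $K$ taps and monotone activations, the optimal constant is of order $\sqrt{CKL}$ as soon as $L\ge K/C$, whatever the size of the graph. More generally, for filters with $s$ derivatives in logarithmic frequency, the optimal growth in depth is $L^{1/s}$ for $1<s<2$, $\sqrt{L\log L}$ for $s=2$, and $\sqrt L$ for $s>2$. We also determine the dependence on the size and spectral range of the graph. Finally, for networks that repeat one filter, we characterize the worst-case sensitivity of each individual filter up to an absolute constant. All the bounds are attained, up to constants, by ReLU networks.

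## 1. Introduction

Data collected on a network can be described as a signal on the nodes of a graph, and the graph by a matrix $S$ called the graph shift operator (GSO). A graph filter multiplies the signal by a function $h(S)$ of this matrix, and a GNN alternates such filters with pointwise nonlinearities. The graph on which a GNN runs is seldom exactly the one on which it was trained, so one needs to know how much the output moves with $S$.

Gama, Bruna and Ribeiro [1, Thm. 4], [2] studied relative perturbations $\hat S=S+ES+SE$ with $\|E\|\le\varepsilon$. Their filters are integral Lipschitz, so that $|h|\le1$ and $|\lambda h'(\lambda)|\le C$. They bounded the change in an $L$-layer GNN by
$$2C\,(1+\delta\sqrt N)\,L\,\varepsilon+O(\varepsilon^2),\tag{1}$$
where $\delta\le 8$ measures the misalignment between the eigenvectors of $S$ and $E$. This guarantee is informative up to depths of order $1/\varepsilon$.

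In this paper we find the true dependence on depth. For the $K$-tap filters of [1], we replace (1) by $c\sqrt{CKL}\,\varepsilon$ when $L\ge K/C$, with no remainder and no dependence on $N$. The guarantee then extends to depths of order $1/\varepsilon^2$. This follows from a general theorem whose first-order constant is optimal jointly in the depth, the filter constant, and the size and spectral range of the graph. The filters may differ from layer to layer and may have gain exactly one. Activations are assumed to vanish at zero. Beyond that, we use two things that (1) does not: some regularity past the first derivative of the filters, and either monotone activations or nonnegative filters. We show that linear growth returns if either one is dropped.

It is known that filter bounds can be made independent of $N$ under suitable smoothness [3, 4, 5], in line with the theory of operator Lipschitz functions [10, 11]. Bounds for trainable networks, however, are obtained by summing over layers, which costs a factor $L$ [2, 6, 7], and the multi-feature form of (1) remains in use [8]. The sum is bounded for strictly contractive layers (see, e.g., [9]), but the output then decays exponentially. We know of no earlier sublinear bound for trainable GNNs with gain one.

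Our proofs borrow several ideas. The dyadic use of Bernstein's inequality for matrix functions is due to Aleksandrov and Peller [10, 11], and we combine it with Glaeser's inequality [12]. Commutators and energy balances are central to Mallat's analysis of scattering [13]. Combettes and Pesquet [14] exploited the firm nonexpansiveness of activations to study perturbations of the input. Our lower bounds imitate the quantum Zeno effect [15].

In Sec. 2 we decompose the change of a graph filter into two structured parts. In Sec. 3 we deduce the stability of GNNs. Sec. 4 gives the matching examples and Sec. 5 concludes. Proofs are in the appendices.

## 2. Stability of Graph Filters

A GSO is a real symmetric $N\times N$ matrix $S$, and a graph signal is a vector $x\in\mathbb R^N$. We write $\|\cdot\|$ for the Euclidean and operator norms. A graph filter is a matrix $H=h(S)$, where the frequency response $h:\mathbb R\to\mathbb R$ is continuously differentiable. The filter has $K$ taps if $h$ is a polynomial of degree less than $K$. The letter $c$ denotes positive constants, varying from line to line, that depend only on the parameter $s$ or $\theta$ of the statement at hand.

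We consider relative perturbations
$$\hat S=S+ES+SE,\qquad \|E\|\le\varepsilon.\tag{2}$$
We take $E$ symmetric. This loses nothing, because the symmetric part of $E$ produces the same $\hat S$. The model of [1] also allows a relabeling of the nodes of $\hat S$. Filters and GNNs are permutation equivariant [1, Thms. 1 and 3], so we assume that this relabeling has been carried out.

The integral Lipschitz condition bounds one derivative of $h$ with respect to $\log|\lambda|$. We measure further derivatives on the same scale, down to a resolution $a>0$, by setting
$$g(t)=h(a\sinh t).\tag{3}$$

**Definition 1 (Integral Lipschitz filters of order $s$).** Let $1<s\le3$, $M\ge1$ and $a>0$. We write $h\in\mathcal F_s(M,a)$ if $|h|\le1$ and the function $g$ in (3) satisfies the following condition.

- For $1<s\le2$: $|g'(t)-g'(r)|\le M^s|t-r|^{s-1}$ for all $t,r$.
- For $2<s<3$: $g\in C^2$ and $|g''(t)-g''(r)|\le M^s|t-r|^{s-2}$ for all $t,r$.
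- For $s=3$: $g\in C^3$ has bounded derivatives and $\|g'\|_\infty\|g'''\|_\infty\le M^4$.

These filters satisfy $|\lambda h'(\lambda)|\le\|g'\|_\infty\le cM$ by Lemma 3 below, so $M$ plays the role of $C$. Conversely, consider a smooth response that is bounded by one on a neighborhood of the spectral interval. After a cutoff outside that interval, it belongs to each class for some $M$. This covers the analytic filters of [1].

For a GSO with $\|S\|\le\kappa a$, our bounds involve
$$\omega_s(L)=\begin{cases}L^{1/s},&1<s<2,\\ \sqrt{L\log(eL)},&s=2,\\ \sqrt L,&2<s\le3,\end{cases}\qquad\quad \Lambda=1+\log\min\{N,\ \log(e+\kappa)\}.\tag{4}$$
Note that $\Lambda\le1+\log\log(e+\kappa)$ for graphs of any size.

A bound on the norm of the change of a filter is not enough to improve on the factor $L$. We need to know the form of this change.

**Theorem 1 (Structure of the change of a filter).** Let $\|S\|\le\kappa a$. Let $V=ES+SE+Z$ with $E,Z$ symmetric, and put $\varepsilon'=\|E\|+\|Z\|/a$. There is a matrix $A$ with
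$$\|A\|\le c\,(M+\Lambda)\,\varepsilon'$$
such that, for every $h\in\mathcal F_s(M,a)$ and every $L\ge1$, the derivative $\dot H=\frac{d}{d\tau}h(S+\tau V)|_{\tau=0}$ can be written as
$$\dot H=AH-HA+WRW,\qquad \|R\|\le c\,M\omega_s(L)\,\varepsilon',\tag{5}$$
where $H=h(S)$ and $W=(I-H^2+I/L)^{1/2}$.

*Proof.* See Appendices A and B. ∎

The commutator in (5) is an infinitesimal change of basis, and it is the same change of basis for all filters in the class. In the other term, $\|Wx\|^2=\|x\|^2-\|Hx\|^2+\|x\|^2/L$ is essentially the energy that the filter removes from $x$. A network can remove the energy of its input only once, which limits the total contribution of this term.

## 3. Stability of Graph Neural Networks

A GNN with $L$ layers is the map $\Phi(S,x)=x_L$ defined by
$$x_0=x,\qquad x_\ell=\sigma_\ell\big(h_\ell(S)\,x_{\ell-1}\big),\quad \ell=1,\dots,L.\tag{6}$$
Throughout, the activations $\sigma_\ell$ act entrywise, are $1$-Lipschitz and vanish at zero. We measure the change of the network by
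$$\Delta_\Phi(S,\hat S)=\sup_{x\ne0}\frac{\|\Phi(S,x)-\Phi(\hat S,x)\|}{\|x\|}.$$
This dominates the distance modulo permutations that is bounded in (1).

**Theorem 2 (Stability of GNNs).** Let $\|S\|\le\kappa a$, and let $\hat S$ satisfy (2) with $\varepsilon\le1$. Let $h_1,\dots,h_L\in\mathcal F_s(M,a)$. Assume that all activations are nondecreasing, or that all responses $h_\ell$ are nonnegative. Then
$$\Delta_\Phi(S,\hat S)\le c\,\Big(M\omega_s(L)+\Lambda\sqrt L\Big)\big(\varepsilon+\kappa\varepsilon^2\big).\tag{7}$$

*Proof.* See Appendix C. ∎

Theorem 2 applies to ReLU, leaky ReLU and $\tanh$. Compared with (1), the growth in depth is sublinear, the misalignment factor is gone, and the remainder is explicit. For polynomial filters, the bound can be stated in the parameters of [1]. As in the training procedure of that paper, the filter constraints are imposed on an interval containing the spectrum.

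**Corollary 1 (Filters with $K$ taps).** Let $0<\theta<1$, $\rho>0$, $1\le C\le K$ and $L\ge K/C$. Suppose that each filter has $K$ taps and satisfies $|h_\ell(\lambda)|\le1$ and $|\lambda h_\ell'(\lambda)|\le C$ on $[-\rho,\rho]$, and that the activations are nondecreasing. If $S,\hat S$ satisfy (2) and have norm at most $\theta\rho$, then
$$\Delta_\Phi(S,\hat S)\le c\,\sqrt{CKL}\;\varepsilon.\tag{8}$$

*Proof.* See Appendix C. ∎

These results are uniform over classes of filters. When a single filter is repeated, we can identify the quantity that governs its stability. Define the *sensitivity* of a network by
$$\partial(\Phi;S,E)=\limsup_{\tau\downarrow0}\ \tau^{-1}\Delta_\Phi\big(S,\ S+\tau(ES+SE)\big).$$
For symmetric matrices $H,G$ with $\|H\|\le1$, define
$$\gamma_L(H,G)=\max_{\|v\|=1}\ \frac{|v^{\mathsf T}Gv|}{1-|v^{\mathsf T}Hv|+1/L}.\tag{9}$$

**Theorem 3 (Sensitivity of a repeated filter).** Let $h$ be any $C^1$ response with $|h|\le1$. Let $H=h(S)$, let $\dot H$ be its derivative in the direction $ES+SE$, and put $\gamma=\gamma_L(H,\dot H)$.

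1. Every GNN with at most $L$ layers, nondecreasing activations and all filters equal to $h$ satisfies $\partial(\Phi;S,E)\le43\gamma$.
2. There are an orthogonal matrix $Q$ and a ReLU network with at most $L$ layers, with all filters equal to $h$ or all equal to $-h$, such that $\partial(\Phi;QSQ^{\mathsf T},QEQ^{\mathsf T})\ge\gamma/4$.

*Proof.* See Appendix D. ∎

The number $\gamma$ is unchanged by $Q$ and by the sign of $h$. It is therefore the worst-case sensitivity over these choices, up to an absolute constant. Summing over layers gives $L\|\dot H\|$, which is what (9) becomes if only the term $1/L$ is kept in the denominator. The rest of the denominator shows that depth amplifies a change only on signals that the filter passes almost without loss.

**Remark (Several features).** Suppose that each layer has $F$ features, $x^f_\ell=\sigma_\ell(\sum_{f'}h_\ell^{ff'}(S)x^{f'}_{\ell-1})$, with nondecreasing activations and $h_\ell^{ff'}/B\in\mathcal F_s(M,a)$ for some $B>0$. Then (7) holds with the right side multiplied by the gain $(BF)^L$. See Appendix C.

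## 4. Worst-Case Examples

We now show that these bounds cannot be improved. The examples rest on the ability of a ReLU to hold a signal in a prescribed direction, even one that is not an eigenvector of the filter.

**Lemma 1 (Holding a direction).** Let $H,\dot H$ be as in Theorem 3, and let $v$ be a unit vector with $\alpha=v^{\mathsf T}Hv>0$. Let $\Phi$ be the $L$-layer ReLU network with all filters equal to $h$. For some orthogonal $Q$,
$$\partial(\Phi;QSQ^{\mathsf T},QEQ^{\mathsf T})\ge L\,\alpha^{L-1}\,|v^{\mathsf T}\dot Hv|.\tag{10}$$
If $v$ is an eigenvector of $H$ with positive entries, one can take $Q=I$.

*Proof.* See Appendix D. ∎

**Theorem 4 (Optimality).** Let $N\ge2$ and $L\ge1$.

1. Let $\kappa\ge1$, and if $s=2$ assume $N\ge\sqrt L$. There are $S,E$ with $\|S\|\le\kappa a$ and $\|E\|\le1$, and an $L$-layer ReLU network that repeats one nonnegative filter in $\mathcal F_s(M,a)$, such that
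$$\partial(\Phi;S,E)\ge c\,\big(M\omega_s(L)+\Lambda\sqrt L\big).$$
2. Let $1\le C\le K$, with $K$ larger than a constant depending on $\theta$. There are $S,E$ with $\|S\|\le\theta\rho/2$ and $\|E\|\le1$, and an $L$-layer ReLU network with filters as in Corollary 1, such that
$$\partial(\Phi;S,E)\ge c\,\min\{CL,\ \sqrt{CKL}\}.$$

*Proof.* See Appendix E. ∎

Part 2 shows that growth is at least linear up to depth $K/C$, which is where (8) takes over. Since $K$ is arbitrary, no bound in terms of $C$ alone can be sublinear.

Part 2, and the term $M\omega_s(L)$ for $s\neq2$, are attained by dilating the adjacency matrix of any regular graph and using a constant input. These examples therefore also hold modulo permutations. The examples for the two logarithmic factors use general symmetric GSOs, and we claim them for the distance $\Delta_\Phi$ only.

**The logarithm at $s=2$ is caused by the nonlinearity.** With identity activations, the network is a single filter with $g=\prod_\ell g_\ell$. Glaeser's inequality (Appendix A) gives $|g_\ell'|^2\le2M^2(1-|g_\ell|)$. With $u=\sum_\ell(1-|g_\ell|)$, we get almost everywhere
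$$|g''|\le LM^2+e^{2-u}\Big(\sum_\ell|g'_\ell|\Big)^2\le LM^2\big(1+2ue^{2-u}\big)\le7LM^2.$$
Theorem 2 for one layer then bounds the sensitivity by $c(M\sqrt L+\Lambda)$. ReLU networks exceed the first term by $\sqrt{\log L}$ and the second by $\sqrt L$.

**The remaining hypotheses are needed.** Let $\sigma(z)=|z|$, $S=\operatorname{diag}(a,0)$ and $E=\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$. Take any smooth filter with $h(a)=1$ and $h(0)=-1$, so that $H=\operatorname{diag}(1,-1)$ and $\dot H=2E$. For $x=(1,1)^{\mathsf T}$ and small $\tau$, the activation acts as multiplication by $H$ in every layer. The perturbed output is then $x+2\tau LHEx+o(\tau)$, so the sensitivity is at least $2L$.

The margin $\theta<1$ in Corollary 1 is also needed. For $\rho=1$, $h(\lambda)=\lambda$, $\|S\|=1$, $E=-I$ and identity activations, the sensitivity is $2L$.

## 5. Conclusions

We determined how the stability of a GNN to relative perturbations depends on its depth. The change of a filter splits into a change of basis common to all layers and a term controlled by the energy that the filter removes. The first accumulates only through the energy removed by monotone activations, and the second only through the energy removed by the filters. Since the total energy is finite, the stability constant is sublinear in depth. For filters with $K$ taps its optimal order is $\sqrt{CKL}$ beyond depth $K/C$. In general the growth is $L^{1/s}$, $\sqrt{L\log L}$ or $\sqrt L$, according to the regularity of the filters. These are worst-case statements, and we have not optimized the numerical constants.

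## Appendix A. Two Lemmas on $\gamma_L$

**Lemma 2.** Let $H,G$ be symmetric with $\|H\|\le1$. Put $\gamma=\gamma_L(H,G)$ and $W=(I-H^2+I/L)^{1/2}$. Let $P_+,P_0,P_-$ be the spectral projections of $H$ for $(\frac12,1]$, $[-\frac12,\frac12]$ and $[-1,-\frac12)$, and let $Y=P_+GP_-$. Then
$$\|W^{-1}(G-Y-Y^{\mathsf T})W^{-1}\|\le6\gamma,\qquad \|W^{-1}Y\|\le\sqrt6\,\gamma,\qquad\|YW^{-1}\|\le\sqrt6\,\gamma.$$

*Proof.* Let $U_\pm=((1+1/L)I\mp H)^{1/2}$, so that $\|U_\pm\|\le\sqrt3$. By (9), $|v^{\mathsf T}Gv|\le\gamma\|U_\pm v\|^2$ for all $v$. Since $G$ is symmetric, this gives $\|U_\pm^{-1}GU_\pm^{-1}\|\le\gamma$.

Put $\Pi_\pm=P_\pm+P_0$. For $u\in[-\frac12,1]$ we have $1-u\le2(1-u^2)$, and hence $\|W^{-1}U_\pm\Pi_\pm\|\le\sqrt2$. Now
$$G-Y-Y^{\mathsf T}=\Pi_+G\Pi_++\Pi_-G\Pi_--P_0GP_0.$$
After multiplication by $W^{-1}$ on both sides, each of the three terms has norm at most $2\gamma$. This proves the first bound.

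The second bound follows from $W^{-1}Y=(W^{-1}U_+P_+)(U_+^{-1}GU_+^{-1})(U_+P_-)$. The third follows in the same way, using $U_-$. ∎

We use two classical inequalities. *Bernstein's inequality* states that an entire function $f$ of exponential type at most $b$, bounded on $\mathbb R$, satisfies $\|f^{(k)}\|_\infty\le b^k\|f\|_\infty$, with norms taken on $\mathbb R$. *Glaeser's inequality* states that if $f\ge0$ on $\mathbb R$ and $f'$ is $b$-Lipschitz, then $f'(t)^2\le2bf(t)$. It holds because the quadratic $f(t)+f'(t)\tau+b\tau^2/2$ is nonnegative for all $\tau$.

**Lemma 3.** Let $h\in\mathcal F_s(M,a)$, with $g$ as in (3). Let $T,X$ be symmetric and $G=\frac d{d\tau}g(T+\tau X)|_{\tau=0}$. Then
$$\gamma_L(g(T),G)\le c\,M\omega_s(L)\,\|X\|.$$
In particular, taking $N=L=1$, we have $\|g'\|_\infty\le c_1M$ for a constant $c_1=c_1(s)$.

*Proof.* Replacing $g,T,X$ by $g(\cdot/M),MT,MX$, and using homogeneity in $X$, we may assume $M=\|X\|=1$.

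*Approximation.* Fix a real even Schwartz function $\phi$ whose Fourier transform is supported in $[-1,1]$ and equals one near zero. Thus $\int\phi=1$ and all higher moments vanish. For $j\ge0$ put $g_j=g*(2^j\phi(2^j\cdot))$ and $e_j=\|g-g_j\|_\infty$. The function $g_j$ is bounded on $\mathbb R$ and entire of type at most $2^j$.

For $s<3$, Taylor's formula gives $e_j\le c2^{-js}$. For $s=3$ it gives $e_j\le c\min\{2^{-j}\|g'\|_\infty,\,2^{-3j}\|g'''\|_\infty\}$. Splitting the sum where these two bounds cross, we get $\sum_j4^je_j\le c(\|g'\|_\infty\|g'''\|_\infty)^{1/2}\le c$.

Thus $e_j\le c2^{-js'}$ in all cases, where $s'=\min\{s,2\}$, and $\sum_j4^je_j\le c$ when $s>2$. Let $n\ge0$ be the least integer with $2^{ns'}\ge L$. Summing over $j$ in each of the three cases of (4) gives
$$e_n\le\frac cL,\qquad b:=1+\sum_{j=0}^n4^je_j\le\frac{c\,\omega_s(L)^2}{L},\qquad\sum_{j\ge n}2^je_j\le\frac{c\,\omega_s(L)}L.\tag{11}$$

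*Reduction to a scalar function.* Fix a unit vector $v$, and put
$$\varphi(\tau)=v^{\mathsf T}g(T+\tau X)v,\qquad\varphi_j(\tau)=v^{\mathsf T}g_j(T+\tau X)v.$$
On the real line, $|\varphi|\le1$ and $|\varphi-\varphi_j|\le e_j$.

By Bernstein's inequality, the $k$th Taylor coefficient of $g_j$ at zero has modulus at most $2^{jk}\|g_j\|_\infty/k!$. So $\varphi_j$ is entire and $|\varphi_j(z)|\le\|g_j\|_\infty\exp(2^j(\|T\|+|z|))$. In particular, it has type at most $2^j$. Applying Bernstein's inequality to $\varphi_0$ and to the differences $\varphi_j-\varphi_{j-1}$, and using (11), we obtain
$$\|\varphi_n''\|_\infty\le cb,\qquad\|\varphi'-\varphi_n'\|_\infty\le c\,\omega_s(L)/L.$$

*Positivity.* Let $\eta=1-|\varphi(0)|+1/L$, so that $\eta\ge1/L$. Both functions $1+e_n\pm\varphi_n$ are nonnegative on $\mathbb R$. At zero, one of them is at most $1-|\varphi(0)|+2e_n\le c\eta$. Glaeser's inequality gives
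$$|\varphi_n'(0)|^2\le cb\eta\le cbL\eta^2\le c\,\omega_s(L)^2\eta^2.$$
Therefore $|v^{\mathsf T}Gv|=|\varphi'(0)|\le c\,\omega_s(L)\,\eta$, as required. ∎

## Appendix B. Proof of Theorem 1

Work in an orthonormal eigenbasis of $S$, with eigenvalues $\lambda_i=a\sinh t_i$, and let $T=\operatorname{diag}(t_i)$. Write $f^{[1]}(t,r)=(f(t)-f(r))/(t-r)$, with value $f'(t)$ when $t=r$. Other removable singularities are also filled in by continuity. For $C^1$ functions, the Daleckii–Krein formula [16, Sec. V.3] states that
$$\dot H_{ij}=h^{[1]}(\lambda_i,\lambda_j)V_{ij}.\tag{12}$$
Here $V_{ij}=(\lambda_i+\lambda_j)E_{ij}+Z_{ij}$.

The *multiplier norm* of an array $[k_{ij}]$ is the norm of the map $[X_{ij}]\mapsto[k_{ij}X_{ij}]$ with respect to the operator norm. It is submultiplicative under entrywise products. We use three standard facts; see [17] for the first two and [18] for the third.

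- **(S1)** The array $[\langle u_i,w_j\rangle]$ has multiplier norm at most $\max_i\|u_i\|\max_j\|w_j\|$.
- **(S2)** If $\psi$ is the Fourier transform of a finite measure $\mu$, then for any real numbers $r_i$ the arrays $[\psi(r_i\pm r_j)]$ have multiplier norm at most $\|\mu\|$. This applies with $\|\mu\|=1$ to $t/\sinh t$ and $1/\cosh t$. It applies with a finite $\|\mu\|$ whenever $\psi,\psi'\in L^2(\mathbb R)$.
- **(S3)** If the numbers $n_i$ take $J$ distinct values, then $[\operatorname{sign}(n_i-n_j)]$ has multiplier norm at most $c\log(2J)$.

**Step 1: passing to the variable $t$.** Put $b_i=\cosh t_i$. For each pair $(i,j)$ write
$$d=\frac{t_i-t_j}2,\qquad m=\frac{t_i+t_j}2,\qquad u=\frac{\log b_i-\log b_j}2.$$
The addition formulas give
$$\lambda_i-\lambda_j=2a\cosh m\sinh d,\qquad\lambda_i+\lambda_j=2a\sinh m\cosh d,\qquad b_i+b_j=2\cosh m\cosh d,$$
and
$$k_{ij}:=\tanh m\tanh d=\frac{b_i-b_j}{b_i+b_j}=\tanh u.$$
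Hence
$$h^{[1]}(\lambda_i,\lambda_j)=g^{[1]}(t_i,t_j)\,\frac{d}{a\sinh d\cosh m}.$$
Using $\coth d=\tanh d+1/(\sinh d\cosh d)$, we can rewrite (12) as
$$\dot H_{ij}=\big(g(t_i)-g(t_j)\big)k_{ij}E_{ij}+g^{[1]}(t_i,t_j)X_{ij},\tag{13}$$
where $X$ is the symmetric matrix with entries
$$X_{ij}=\frac d{\sinh d}\left(2\,\frac{\sinh m}{\sqrt{b_ib_j}}\,\frac{E_{ij}}{\cosh u}+\frac{Z_{ij}}{a\cosh m}\right).$$
The factor $\sinh m/\sqrt{b_ib_j}$ is the inner product of the unit vectors $(e^{t_i/2},e^{-t_i/2})/\sqrt{2b_i}$ and $(e^{t_j/2},-e^{-t_j/2})/\sqrt{2b_j}$. By (S1) and (S2),
$$\|X\|\le2\|E\|+\|Z\|/a\le2\varepsilon'.$$

**Step 2: the array $[k_{ij}]$ has multiplier norm at most $c\Lambda$.** Write $\log b_i=n_i+r_i$ with $n_i\in\mathbb Z$ and $0\le r_i<1$. Since $1\le b_i\le\sqrt{1+\kappa^2}$, the $n_i$ take at most $2\min\{N,\log(e+\kappa)\}$ values.

For each integer $q$, the indicator of the set $\{(i,j):n_i-n_j=q\}$ has multiplier norm at most one, by (S1). On this set,
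$$k_{ij}-1=-\frac{e^{-u}}{\cosh u}=-e^{-q/2}\,\frac{e^{-r_i/2}\,e^{r_j/2}}{\cosh u}.$$
So the restriction of $[k_{ij}-1]$ to this set has multiplier norm at most $e^{(1-q)/2}$. Sum over $q\ge0$, and use the antisymmetry of $k_{ij}$ for $q<0$. It follows that $[k_{ij}-\operatorname{sign}(n_i-n_j)]$ has multiplier norm at most $c$. The claim now follows from (S3).

**Step 3: separating distant frequencies.** Fix a smooth even function $\chi$ that equals one near zero and is supported in $[-1/c_1,1/c_1]$, with $c_1$ from Lemma 3. Put $\psi(t)=(1-\chi(t))/t$. Fact (S2) applies to both $\chi$ and $\psi$. Define
$$X'_{ij}=\chi\big(M(t_i-t_j)\big)X_{ij},\qquad A_{ij}=-k_{ij}E_{ij}-M\psi\big(M(t_i-t_j)\big)X_{ij}.$$
Then $X'$ is symmetric, $\|X'\|\le c\varepsilon'$, and $\|A\|\le c(\Lambda+M)\varepsilon'$. Neither matrix depends on $h$ or $L$.

Since $(AH-HA)_{ij}=(g(t_j)-g(t_i))A_{ij}$, equation (13) becomes
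$$\dot H=AH-HA+G,\qquad G_{ij}=g^{[1]}(t_i,t_j)X'_{ij}.$$
The matrix $G$ is the derivative of $g$ at $T$ in the direction $X'$, and $g(T)=H$. By Lemma 3, $\gamma_L(H,G)\le cM\omega_s(L)\varepsilon'$.

If $g(t_i)>\frac12$ and $g(t_j)<-\frac12$, then $c_1M|t_i-t_j|>1$, so $X'_{ij}=0$. Thus $Y=0$ in Lemma 2, and $R=W^{-1}GW^{-1}$ satisfies (5). ∎

## Appendix C. Proofs of Theorem 2 and Corollary 1

**Backward signals.** Fix $S$, a symmetric direction $V$, an input $x$ and a unit vector $y$. Let $x_\ell$ and $\hat x_\ell$ be the signals (6) on $S$ and on $S+\tau V$. Let $H_\ell$ and $\hat H_\ell$ be the corresponding filters, and put $z_\ell=H_\ell x_{\ell-1}$.

The difference quotients of $\sigma_\ell$ form a diagonal matrix $D_\ell$ such that
$$\hat x_\ell-x_\ell=D_\ell\big(H_\ell(\hat x_{\ell-1}-x_{\ell-1})+(\hat H_\ell-H_\ell)\hat x_{\ell-1}\big).$$
Its entries lie in $[-1,1]$, and in $[0,1]$ if $\sigma_\ell$ is nondecreasing. Define
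$$y_L=y,\qquad p_\ell=D_\ell y_\ell,\qquad y_{\ell-1}=H_\ell^{\mathsf T}p_\ell.$$
We have $\|\hat x_\ell-x_\ell\|=O(\tau)\|x\|$, so unrolling the recursion gives
$$\langle y,\hat x_L-x_L\rangle=\sum_{\ell=1}^L\langle p_\ell,(\hat H_\ell-H_\ell)\hat x_{\ell-1}\rangle=\tau\sum_{\ell=1}^L\langle p_\ell,\dot H_\ell x_{\ell-1}\rangle+o(\tau)\|x\|,\tag{14}$$
uniformly in $x$ and $y$. The vectors $p_\ell$ depend on $\tau$, but the bounds below do not.

**Energy bounds.** The norms are nonincreasing along the sequence $x_0,z_1,x_1,z_2,\dots$ and along the sequence $y_L,p_L,y_{L-1},p_{L-1},\dots$. The successive drops in squared norm therefore sum to at most $\|x\|^2$ and $1$, respectively. With $W_\ell=(I-H_\ell^2+I/L)^{1/2}$, the drops at the filters give
$$\sum_\ell\|W_\ell x_{\ell-1}\|^2\le2\|x\|^2,\qquad\sum_\ell\|W_\ell p_\ell\|^2\le2.\tag{15}$$
If the activations are nondecreasing, then $x_\ell$ and $p_\ell$ are obtained from $z_\ell$ and $y_\ell$ by multiplying each entry by some $\beta\in[0,1]$. Since $(1-\beta)^2\le1-\beta^2$, the drops at the activations give
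$$\sum_\ell\|z_\ell-x_\ell\|^2\le\|x\|^2,\qquad\sum_\ell\|p_\ell-y_\ell\|^2\le1.\tag{16}$$

**Proof of Theorem 2.** Suppose that $\dot H_\ell=AH_\ell-H_\ell A+W_\ell R_\ell W_\ell$ with a common matrix $A$. By (15) and the Cauchy–Schwarz inequality,
$$\sum_\ell|\langle p_\ell,W_\ell R_\ell W_\ell x_{\ell-1}\rangle|\le2\max_\ell\|R_\ell\|\,\|x\|.\tag{17}$$
The $\ell$th commutator term equals $\langle p_\ell,Az_\ell\rangle-\langle y_{\ell-1},Ax_{\ell-1}\rangle$. Summing over $\ell$, we get
$$\begin{aligned}\sum_\ell\langle p_\ell,(AH_\ell-H_\ell A)x_{\ell-1}\rangle={}&\langle y_L,Ax_L\rangle-\langle y_0,Ax_0\rangle\\&+\sum_\ell\langle p_\ell-y_\ell,Az_\ell\rangle+\sum_\ell\langle y_\ell,A(z_\ell-x_\ell)\rangle.\end{aligned}\tag{18}$$
For nondecreasing activations, (16) bounds the modulus of (18) by $(2+2\sqrt L)\|A\|\|x\|$.

For nonnegative filters, write instead $AH_\ell-H_\ell A=(I-H_\ell)A-A(I-H_\ell)$. Since $(I-H_\ell)^2\preceq I-H_\ell^2$, the drops at the filters give $\sum_\ell\|(I-H_\ell)x_{\ell-1}\|^2\le\|x\|^2$ and $\sum_\ell\|(I-H_\ell)p_\ell\|^2\le1$. The left side of (18) then has modulus at most $2\sqrt L\|A\|\|x\|$.

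In both cases, (14) yields
$$\limsup_{\tau\downarrow0}\tau^{-1}\Delta_\Phi(S,S+\tau V)\le4\sqrt L\,\|A\|+2\max_\ell\|R_\ell\|.\tag{19}$$

Now let $V=ES+SE$ and $S_r=S+rV$ for $0\le r\le1$. Then $\|S_r\|\le3\kappa a$, and
$$V=ES_r+S_rE+Z_r,\qquad Z_r=-r(EV+VE),\qquad\|Z_r\|\le4\kappa a\varepsilon^2.$$
Replacing $\kappa$ by $3\kappa$ changes $\Lambda$ by at most a constant factor. Apply Theorem 1 and (19) at $S_r$, and use $\sqrt L\le\omega_s(L)$. It follows that, on $[0,1)$, the continuous function $r\mapsto\|\Phi(S_r,x)-\Phi(S,x)\|$ has upper right Dini derivative at most $\|x\|$ times the right side of (7). Its value at $r=1$ therefore obeys the same bound. ∎

**Several features.** Divide $x_\ell$ by $(BF)^\ell$ and rescale the activations accordingly. This reduces the claim to the case $B=1/F$.

The layer matrix then factors as $H_\ell=J_2^{\mathsf T}\tilde H_\ell J_1$. Here $\tilde H_\ell$ is block diagonal with blocks $Fh_\ell^{ff'}(S)$, and $J_1,J_2$ are the isometries given by $(J_1x)^{ff'}=x^{f'}/\sqrt F$ and $(J_2x)^{ff'}=x^f/\sqrt F$. Both commute with the action of $A$ on the node index. Applying Theorem 1 to each block gives
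$$\dot H_\ell=AH_\ell-H_\ell A+J_2^{\mathsf T}\tilde W_\ell\tilde R_\ell\tilde W_\ell J_1.$$
Moreover,
$$\|\tilde W_\ell J_1x\|^2\le(1+1/L)\|x\|^2-\|H_\ell x\|^2,\qquad\|\tilde W_\ell J_2p\|^2\le(1+1/L)\|p\|^2-\|H_\ell^{\mathsf T}p\|^2.$$
These inequalities give the analogue of (15), and the rest of the proof is unchanged.

**Proof of Corollary 1.** By scaling, assume $\rho=1$. Set $a=C/K$, $\kappa=K/C$ and $\theta'=(1+\theta)/2$. Let $h$ be one of the filters and put $f=\lambda h'$.

Bernstein's inequality for algebraic polynomials gives $|h^{(k)}|\le cK^k$ and $|f^{(k)}|\le cCK^k$ on $[-\theta',\theta']$ for $k\le3$. We also have
$$\lambda^2h''=\lambda f'-f,\qquad\lambda^3h'''=\lambda^2f''-2\lambda f'+2f.$$
Put $w=\sqrt{a^2+\lambda^2}$. Since $a^kK^k=C^k\le CK^{k-1}$, we obtain on $[-\theta',\theta']$
$$w^k|h^{(k)}|\le cCK^{k-1},\qquad k=1,2,3.\tag{20}$$

Multiply $h$ by a fixed smooth cutoff with values in $[0,1]$, equal to one on $[-\theta,\theta]$ and supported in $[-\theta',\theta']$. This changes neither $h(S)$ nor $h(\hat S)$. By the Leibniz rule and $w\le\sqrt2$ on the support, (20) now holds on all of $\mathbb R$. Since
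$$g'=wh',\qquad g'''=w^3h'''+3\lambda wh''+wh',$$
we get $\|g'\|_\infty\|g'''\|_\infty\le cC^2K^2$. Thus $h\in\mathcal F_3(c\sqrt{CK},a)$. Also $\Lambda\le c\sqrt K$.

If $\varepsilon\le C/K$, then $\kappa\varepsilon^2\le\varepsilon$ and (7) gives (8). If $\varepsilon>C/K$, then $\sqrt{CKL}\,\varepsilon\ge K\varepsilon>1$, and (8) follows from $\Delta_\Phi\le2$. ∎

## Appendix D. Proofs of Lemma 1 and Theorem 3

**Proof of Lemma 1.** Let $H_\tau=h(S+\tau(ES+SE))$.

Suppose first that $Hv=\alpha v$. Choose $Q$ so that $Qv$ has positive entries. For small $\tau$, the vectors $QH_\tau^kv$ with $k\le L$ also have positive entries. The network therefore maps $Qv$ to $QH_\tau^Lv$. The inner product of this output with $Qv$ has derivative $L\alpha^{L-1}v^{\mathsf T}\dot Hv$ at $\tau=0$.

Otherwise, $w=Hv-\alpha v$ is nonzero and orthogonal to $v$. Choose $Q$ so that $Qv$ is the first coordinate vector $\mathbf e_1$ and $Qw$ is a positive multiple of $(0,-1,\dots,-1)^{\mathsf T}$. For small $\tau$, the first entry of $QH_\tau Q^{\mathsf T}\mathbf e_1$ is $v^{\mathsf T}H_\tau v>0$. All its other entries are negative, and the ReLU erases them. The network therefore maps $\mathbf e_1$ to $(v^{\mathsf T}H_\tau v)^L\mathbf e_1$. Differentiating at $\tau=0$ gives (10). ∎

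**Proof of Theorem 3, part 1.** Since $\gamma_L$ is nondecreasing in $L$, we may assume that the depth is $L$. Apply Lemma 2 with $G=\dot H$, and define
$$A_0=-\int_0^\infty e^{-rH}Ye^{rH}\,dr,\qquad A=A_0-A_0^{\mathsf T}.$$
The integral converges because $\|e^{-rH}P_+\|\le e^{-r/2}$ and $\|P_-e^{rH}\|\le e^{-r/2}$. Integrating the derivative of the integrand gives $A_0H-HA_0=Y$. Hence $AH-HA=Y+Y^{\mathsf T}$.

As $W$ commutes with $H$, Lemma 2 yields
$$\dot H=AH-HA+WRW,\qquad\|R\|\le6\gamma,\qquad\|AW^{-1}\|\le\beta:=2\sqrt6\,\gamma.$$
Since $\|W\|\le\sqrt2$, we also have $\|A\|\le\sqrt2\beta$.

Next, $\|Wz_\ell\|\le\|Wx_{\ell-1}\|$ for all $\ell$, and $\|Wy_\ell\|\le\|Wp_{\ell+1}\|$ for $\ell<L$. By (15) and $A^{\mathsf T}=-A$,
$$\sum_{\ell=1}^L\|Az_\ell\|^2\le2\beta^2\|x\|^2,\qquad\sum_{\ell=1}^L\|A^{\mathsf T}y_\ell\|^2\le4\beta^2.$$
Together with (16), these bound the modulus of (18) by $(3\sqrt2+2)\beta\|x\|$. Adding (17), we conclude from (14) that
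$$\partial(\Phi;S,E)\le(3\sqrt2+2)\beta+12\gamma\le43\gamma.$$

**Part 2.** Let $v$ attain the maximum in (9). Replacing $h$ by $-h$ if necessary, assume $\alpha=v^{\mathsf T}Hv\ge0$.

If $\alpha\le\frac12$, then $\gamma\le2\|\dot H\|$. Since $\operatorname{ReLU}(z)-\operatorname{ReLU}(-z)=z$, a single layer has sensitivity at least $\|\dot H\|/2\ge\gamma/4$.

If $\alpha>\frac12$, take the depth $\ell=\lceil(1-\alpha+1/L)^{-1}\rceil\le L$. Then $(\ell-1)(1-\alpha)\le1$. By convexity, $4^{\alpha-1}\le\alpha$ on $[\frac12,1]$, so $\alpha^{\ell-1}\ge\frac14$. Lemma 1 gives sensitivity at least $\ell\,|v^{\mathsf T}\dot Hv|/4\ge\gamma/4$. ∎

## Appendix E. Proof of Theorem 4

In each example we exhibit a unit vector $v$ with $\alpha=v^{\mathsf T}Hv\ge1-1/(2L)$. Then $\alpha^{L-1}\ge\frac12$, and Lemma 1 gives sensitivity at least
$$\tfrac12L\,|v^{\mathsf T}\dot Hv|.\tag{21}$$
Examples on fewer than $N$ nodes are padded with zeros before the lemma is applied. For part 1, it suffices to obtain each of the two terms separately.

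**(a) The term $ML^{1/s'}$, where $s'=\min\{s,2\}$.** Let $S$ be the adjacency matrix of a regular graph of positive degree, scaled to have norm $a$. Take $E=I$ and $v=\mathbf 1/\sqrt N$, so that $Sv=av$. Put
$$g(t)=1-c_0\,|\sin M(t-t_0)|^{s'}.$$
For a small constant $c_0=c_0(s)\le1$, this defines through (3) a nonnegative filter in $\mathcal F_s(M,a)$.

Let $\sinh t_*=1$, and choose $t_0$ so that $\sin M(t_*-t_0)=(2L)^{-1/s'}$. The corresponding cosine has modulus at least $1/\sqrt2$. Then $\alpha=1-c_0/(2L)$, and
$$|v^{\mathsf T}\dot Hv|=2a|h'(a)|=\sqrt2\,|g'(t_*)|\ge cML^{1/s'-1}.$$
By (21), the sensitivity is at least $cML^{1/s'}$. This is $cM\omega_s(L)$ unless $s=2$.

**(b) The term $M\sqrt{L\log(eL)}$ for $s=2$.** By (a), we may assume $L\ge9$.

Consider the intervals in the construction of the middle-thirds Cantor set in $[0,1]$. At level $k\ge0$ there are $2^k$ intervals $I$ of length $3^{-k}$. Write $k(I)$ for the level of $I$ and $\xi_I$ for its midpoint. Fix a smooth function $\psi$ supported in $(-\frac12,\frac12)$ with $0\le\psi\le\psi(0)=1$, and set
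$$f(\xi)=c_0\sum_I9^{-k(I)}\,\psi\big(3^{k(I)+1}(\xi-\xi_I)\big).$$
The summands are supported in the removed middle thirds, which are disjoint, and the series converges in $C^1$. For a small absolute constant $c_0\le\frac12$, the partial sums have second derivative bounded by $\frac14$. So $f'$ is $\frac14$-Lipschitz. Moreover, $f$ vanishes on the Cantor set and $f(\xi_I)=c_09^{-k(I)}$. The function
$$g(t)=1-f\big(2M(t-\tfrac14)\big)$$
defines a nonnegative filter in $\mathcal F_2(M,a)$, which does not depend on $L$.

Let $n=\lfloor\log_9L\rfloor$. Index the coordinates by the $2^n$ left endpoints $\zeta$ of the intervals of level $n$, and by the intervals $I$ of level less than $n$. This uses $2^{n+1}-1\le3^n\le\sqrt L\le N$ coordinates. Let $S$ be diagonal, with
$$\lambda_\zeta=a\sinh\Big(\frac14+\frac\zeta{2M}\Big),\qquad\lambda_I=a\sinh\Big(\frac14+\frac{\xi_I}{2M}\Big).$$
All these eigenvalues lie in $[a/4,a]$. For $\zeta\in I$ and $k=k(I)$, put
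$$E_{\zeta I}=E_{I\zeta}=2^{-(n-k)/2}\operatorname{sign}(\zeta-\xi_I),$$
and let all other entries be zero. The columns of the block $[E_{\zeta I}]$ are orthonormal Haar vectors, so $\|E\|=1$.

For $\zeta\in I$, the difference $\lambda_\zeta-\lambda_I$ has the sign of $E_{\zeta I}$ and modulus at most $a3^{-k}/M$. By (12),
$$\dot H_{\zeta I}=c_09^{-k}\,\frac{\lambda_\zeta+\lambda_I}{\lambda_\zeta-\lambda_I}\,E_{\zeta I}\ge cM\,3^{-k}\,2^{-(n-k)/2}.$$
Also, $\dot H$ vanishes wherever $E$ does.

Define a vector $p$ supported on the endpoints and a vector $q$ supported on the intervals by
$$p_\zeta=2^{-n/2},\qquad q_I=\frac{3^{k(I)}\,2^{-k(I)/2}}{\sqrt{nL}}.$$
Then $\|p\|=1$ and $\|q\|^2=(nL)^{-1}\sum_{k<n}9^k\le\frac19$. For the unit vector $v=\sqrt{1-\|q\|^2}\,p+q$ we have
$$1-\alpha=\sum_Ic_09^{-k(I)}q_I^2=\frac{c_0}L.$$
At each of the $n$ levels there are $2^n$ pairs $(\zeta,I)$ with $\zeta\in I$. Each such pair satisfies $p_\zeta\dot H_{\zeta I}q_I\ge cM2^{-n}/\sqrt{nL}$. Hence $v^{\mathsf T}\dot Hv\ge cM\sqrt{n/L}$. By (21), the sensitivity is at least $cM\sqrt{nL}\ge cM\sqrt{L\log(eL)}$.

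**(c) The term $\Lambda\sqrt L$.** Let $m=\lfloor\min\{N/2,\ \operatorname{arsinh}(\kappa)/(4\pi)\}\rfloor$. If $m=0$, then $\Lambda\le c$ and (a) suffices. Otherwise $\log(2m)\ge c\Lambda$.

Take $g(t)=\frac12(1+\cos(t/2))$, which defines a nonnegative filter in every class $\mathcal F_s(M,a)$. Let $S$ be diagonal with $\lambda_i=a\sinh(2\pi i)$ for $i=1,\dots,2m$, so that $\|S\|\le\kappa a$. Then $h(\lambda_i)$ equals one for even $i$ and zero for odd $i$.

For $i$ even and $j$ odd, put $E_{ij}=E_{ji}=1/(\pi(i-j))$, and let all other entries be zero. Hilbert's inequality states that the matrix $[1/(i-j)]_{i\ne j}$ has norm at most $\pi$, so $\|E\|\le1$. For $i$ even and $j$ odd, (12) gives
$$\dot H_{ij}=\frac{\lambda_i+\lambda_j}{\lambda_i-\lambda_j}\,E_{ij}\ge\frac1{\pi|i-j|}.$$
Let $p$ and $q$ be the positive constant unit vectors on the even and the odd indices. Then $p^{\mathsf T}\dot Hq\ge c\log(2m)$.

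Put $\eta=1/(2L)$ and $v=\sqrt{1-\eta}\,p+\sqrt\eta\,q$. Then $\alpha=1-\eta$, and
$$v^{\mathsf T}\dot Hv=2\sqrt{\eta(1-\eta)}\;p^{\mathsf T}\dot Hq\ge c\Lambda/\sqrt L.$$
By (21), the sensitivity is at least $c\Lambda\sqrt L$. This completes part 1.

**(d) Filters with $K$ taps.** Assume $\rho=1$. Let $m=\lfloor(K-3)/2\rfloor$, let $T_m$ be the Chebyshev polynomial of degree $m$, and put
$$h(\lambda)=1-\frac CK\,(1-\lambda^2)\,T_m(\lambda)^2.$$
This filter has $K$ taps. On $[-1,1]$ we have $0\le h\le1$. Since $\sqrt{1-\lambda^2}\,|T_m'|\le m$, we also have $|h'|\le(C/K)(2+2m)\le C$ there. Its values outside $[-1,1]$ play no role below.

Let $\nu=\frac12\min\{1,\sqrt{K/(CL)}\}$. When $K$ is large in terms of $\theta$, there is a point $\lambda_*=\cos\vartheta\in[\theta/4,\theta/2]$ with $\cos m\vartheta=\nu$. At this point $1-h(\lambda_*)\le C\nu^2/K\le1/(4L)$. Both $|\sin\vartheta|$ and $|\sin m\vartheta|$ are at least $\sqrt3/2$, so
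$$|h'(\lambda_*)|=\frac{2C\nu}K\,\big|\lambda_*\nu-m\sin\vartheta\sin m\vartheta\big|\ge cC\nu.$$
Take $S,E,v$ as in (a), with $S$ scaled to have norm $\lambda_*$. By (21), the sensitivity is at least
$$L\lambda_*|h'(\lambda_*)|\ge cCL\nu\ge c\min\{CL,\sqrt{CKL}\}.$$
This proves part 2. ∎

## References

[1] F. Gama, J. Bruna, and A. Ribeiro, "Stability of graph neural networks to relative perturbations," arXiv:1910.09655, 2019.

[2] F. Gama, J. Bruna, and A. Ribeiro, "Stability properties of graph neural networks," *IEEE Trans. Signal Process.*, vol. 68, 2020.

[3] R. Levie, E. Isufi, and G. Kutyniok, "On the transferability of spectral graph filters," in *Proc. SampTA*, 2019.

[4] H. Kenlay, D. Thanou, and X. Dong, "Interpretable stability bounds for spectral graph filters," in *Proc. ICML*, 2021.

[5] S. Maskey, R. Levie, and G. Kutyniok, "Transferability of graph neural networks: an extended graphon approach," arXiv:2109.10096, 2021.

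[6] M. Velasco, K. O'Hare, B. Rychtenberg, and S. Villar, "Graph neural networks and non-commuting operators," arXiv:2411.04265, 2024.

[7] A. Gany, P. Landrier, B. Cautis, L. V. S. Lakshmanan, and S. Maniu, "On the informativeness of structural stability bounds for GNNs: GINs versus GATs," arXiv:2611.25603, 2026.

[8] M. Schmidt and G. Mateos, "Stability of flow models for graph signals," arXiv:2607.07510, 2026.

[9] S.-Y. Chang, "A universal theory of spectral propagation for compositional operator networks," arXiv:2606.05524, 2026.

[10] A. B. Aleksandrov and V. V. Peller, "Operator Hölder–Zygmund functions," *Adv. Math.*, vol. 224, 2010.

[11] A. B. Aleksandrov and V. V. Peller, "Functions of perturbed unbounded self-adjoint operators. Operator Bernstein type inequalities," arXiv:1003.3982, 2010.

[12] G. Glaeser, "Racine carrée d'une fonction différentiable," *Ann. Inst. Fourier*, vol. 13, 1963.

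[13] S. Mallat, "Group invariant scattering," *Comm. Pure Appl. Math.*, vol. 65, 2012.

[14] P. L. Combettes and J.-C. Pesquet, "Lipschitz certificates for layered network structures driven by averaged activation operators," *SIAM J. Math. Data Sci.*, vol. 2, 2020.

[15] B. Misra and E. C. G. Sudarshan, "The Zeno's paradox in quantum theory," *J. Math. Phys.*, vol. 18, 1977.

[16] R. Bhatia, *Matrix Analysis*, Springer, 1997.

[17] R. Bhatia, *Positive Definite Matrices*, Princeton University Press, 2007.

[18] S. Kwapień and A. Pełczyński, "The main triangle projection in matrix spaces and its applications," *Studia Math.*, vol. 34, 1970.
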